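# A Short Regret Analysis of Budgeted Multi-armed Bandit Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a budgeted multi-armed bandit, every pull yields a random reward and consumes a random part of a budget $B$. Xia et al. proved that four algorithms for this problem (i-UCB, c-UCB, m-UCB and b-GREEDY) have sublinear regret for every value of their exploration parameter, and logarithmic regret above an explicit threshold. We give a short, self-contained proof of their theorem. One random variable with an exponential tail bounds all estimation errors, for all arms and sample sizes, and it serves all four algorithms. The proof uses no peeling, no maximal inequality and no Bernstein inequality. It also lowers all four thresholds and the leading coefficients of the three UCB algorithms.

**Keywords:** Budgeted Bandits, Upper Confidence Bounds, Greedy Algorithms, Regret Bounds

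## 1. Introduction

A multi-armed bandit (MAB) asks a player to choose repeatedly among $K$ arms with unknown reward distributions. UCB1 and $\epsilon_n$-GREEDY [2] are two of the classical strategies, and [3] is a general reference. In a budgeted MAB each pull also has a cost, and play ends when the budget is spent. The best arm is then the one with the largest ratio of mean reward to mean cost.

Logarithmic regret was obtained for fixed costs in [4], for discrete random costs in [5], and for Thompson sampling in [6]. Xia et al. [1] studied three ratio versions of UCB1 and one of $\epsilon_n$-GREEDY. Their main result [1, Theorem 2] bounds the regret of each algorithm for every exploration parameter $\alpha>0$. Its proof consists of four separate probabilistic analyses. Three rely on peeling and Hoeffding's maximal inequality, and the fourth on Bernstein's inequality.

We show that one estimate can replace these analyses. There are two difficulties to overcome.

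First, the number of samples of an arm depends on the data. We allow a small fixed error $\varepsilon$, and let $W$ be the least number such that every empirical mean of $n$ samples is within $\varepsilon+\sqrt{W/n}$ of its expectation. The variable $W$ does not depend on the algorithm, the round or the budget. Summing a geometric series shows that it has an exponential tail.

Second, the indices are ratios of random quantities. We only compare them with fixed numbers, which turns each comparison into a linear inequality. The number of mistakes of a UCB algorithm is then bounded by a deterministic function of $W$. For b-GREEDY it remains to average over the exploration coins, which are independent of $W$.

Several ingredients are borrowed. Using a fixed slack to make a union bound summable comes from the analysis of UCB in [3, Chapter 8]. Arguing in terms of a worst deviation over all sample sizes is familiar from the analysis of MOSS [3, Chapter 9]; see also [7], where UCB is compared with its noiseless counterpart. Replacing a ratio $r/c$ by $r-xc$ is the standard device of fractional programming [8]. Lemma 1 combines the stopping identity behind [6, Lemmas 1 and 2] with the cutoff $\tau_B$ of [1]. For b-GREEDY we count exploration pulls as in [2] and use the symmetric gap of [1]. We prove everything we use, except Hoeffding's inequality for a fixed sample size.

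Later work on budgeted MABs includes heavy-tailed costs [9], asymmetric confidence intervals [10], and a budget-based framework for regret analysis [11]. These papers analyze algorithms of their own. We know of no other proof of the theorem of [1].

## 2. Problem Setup

There are $K\ge2$ arms and a budget $B\ge1$. Arm $j$ carries an i.i.d. sequence of reward–cost pairs in $[0,1]^2$ with means $\mu_j^r,\mu_j^c\in(0,1)$, and its $n$-th pull reveals the $n$-th pair. Different arms are independent, but the two entries of a pair may be dependent. Arm 1 is the unique maximizer of $\mu_j^r/\mu_j^c$. Write $x_+=\max\{x,0\}$ and

$$
\rho=\frac{\mu_1^r}{\mu_1^c},\qquad \sigma=1+\rho,\qquad \Delta_j=\rho\mu_j^c-\mu_j^r,\qquad \mu^c_{\min}=\min_j\mu_j^c,\qquad \tau_B=\Big\lfloor\frac{2B}{\mu^c_{\min}}\Big\rfloor .
$$

Thus $\Delta_1=0$, and $0<\Delta_j<\rho$ for $j\ge2$.

In round $t$ a policy chooses an arm $I_t$, using past observations and independent randomness. It then observes a reward $r_t$ and a cost $c_t$. Let $S_t=c_1+\dots+c_t$. We let every policy run forever, but credit only the rounds with $S_t\le B$. The regret of an algorithm $a$ is

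$$
R^a=R^*-\mathbb E\sum_{t\ge1}r_t\mathbf 1\{S_t\le B\},
$$

where $R^*$ is the supremum of the expected credited reward over policies that know the distributions. The following lemma replaces the budget by a fixed horizon.

**Lemma 1.** *Every algorithm satisfies*

$$
R^a\le \mathbb E\sum_{t\le\tau_B}\Delta_{I_t}+C_0,\qquad C_0=\sigma+\frac{4\rho}{\mu^c_{\min}} .
$$

*Proof.* Consider any policy. Let $T=\min\{t:S_t>B\}$ and $\mu=\mu^c_{\min}$. Since $2^{-c}\le1-c/2$ on $[0,1]$, conditioning round by round gives

$$
\mathbb P(T>t)\le 2^B\,\mathbb E\,2^{-S_t}\le2^B(1-\mu/2)^t .
$$

Summing over $t\ge\tau_B$ and using $\mu\tau_B/2\ge B-1/2$, we get

$$
\mathbb E(T-\tau_B)_+\le \frac2\mu\,2^Be^{-B+1/2}\le\frac4\mu. \tag{1}
$$

In particular $\mathbb ET<\infty$. The event $\{T\ge t\}$ is known before round $t$. Given the past and $I_t$, the mean of $\rho c_t-r_t$ is $\Delta_{I_t}$. Hence

$$
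\mathbb E\sum_{t\le T}r_t=\rho\,\mathbb ES_T-\mathbb E\sum_{t\le T}\Delta_{I_t},\qquad B<S_T\le B+1 .
$$

The credited reward is $\sum_{t\le T}r_t-r_T$. So every policy earns at most $\rho(B+1)$ and at least $\rho B-1-\mathbb E\sum_{t\le T}\Delta_{I_t}$ in expectation. Therefore $R^a\le\sigma+\mathbb E\sum_{t\le T}\Delta_{I_t}$, and (1) finishes the proof. ∎

## 3. Algorithms

We recall the algorithms of [1]. Each has a parameter $\alpha>0$. Let $n_{j,t}$ be the number of pulls of arm $j$ before round $t$, and let $\bar r_{j,t}$ and $\bar c_{j,t}$ be the average reward and cost of those pulls. Ties are broken arbitrarily, and a ratio with denominator zero is $+\infty$.

### 3.1. The UCB Based Algorithms

These algorithms pull each arm once. In each round $t>K$ they pull an arm with the largest index $D_{j,t}$. With $E_{j,t}=\alpha\sqrt{\ln(t-1)/n_{j,t}}$, the indices are as follows. The last row defines a weight $w_j$ that we use in the analysis.

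| | i-UCB | c-UCB | m-UCB |
|---|---|---|---|
| $D_{j,t}$ | $\dfrac{\bar r_{j,t}}{\bar c_{j,t}}+E_{j,t}$ | $\dfrac{\bar r_{j,t}+E_{j,t}}{\bar c_{j,t}}$ | $\dfrac{\min\{\bar r_{j,t}+E_{j,t},1\}}{\max\{\bar c_{j,t}-E_{j,t},0\}}$ |
| $w_j$ | $\mu_j^c$ | $1$ | $\sigma$ |

### 3.2. The Greedy Algorithm

In round $t$, b-GREEDY *explores* with probability $\min\{1,\alpha K/t\}$, by pulling a uniformly random arm. Otherwise it pulls an arm with the largest $\bar r_{j,t}/\bar c_{j,t}$. Our analysis applies whether or not the first $K$ rounds are used to pull each arm once.

## 4. Regret Analysis

### 4.1. Upper Bounds

For $j\ge2$, the symmetric gap of [1] is

$$
\varrho_j=\frac{\mu_1^r\mu_j^c-\mu_j^r\mu_1^c}{\mu_1^r+\mu_1^c+\mu_j^r+\mu_j^c},
\qquad\text{which satisfies}\qquad
\frac{\mu_1^r-\varrho_j}{\mu_1^c+\varrho_j}=\frac{\mu_j^r+\varrho_j}{\mu_j^c-\varrho_j}. \tag{2}
$$

Note that $0<\varrho_j<\mu_1^r\mu_j^c/(\mu_1^r+\mu_j^c)<\min\{\mu_1^r,\mu_j^c,1/2\}$. Put $\varrho=\min_{j\ge2}\varrho_j$. The theorem of Xia et al. involves the following quantities.

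| $a$ | i-UCB | c-UCB | m-UCB | b-GREEDY |
|---|---|---|---|---|
| $o_a$ | $\dfrac{(\alpha\mu^c_{\min})^2}{2\sigma^2}$ | $\dfrac{\alpha^2}{\sigma^2}$ | $\alpha^2$ | $\alpha\min\{\frac1{10},\varrho^2\}$ |
| $\ell_{a,j}$ | $\dfrac{4(\alpha\mu_j^c)^2}{\Delta_j}$ | $\dfrac{(\alpha+\sigma)^2}{\Delta_j}$ | $\dfrac{(\alpha+1)^2\sigma^2}{\Delta_j}$ | $\alpha\Delta_j$ |

**Theorem 2** (Xia et al. [1]). *Let $a$ be any of the four algorithms and let $\alpha>0$.*

*(I) If $o_a>1$, then $R^a\le\sum_{j\ge2}\ell_{a,j}\ln\tau_B+O(1)$.*

*(II) If $o_a<1$, then $R^a\le\sum_{j\ge2}\ell_{a,j}\ln\tau_B+O(\tau_B^{1-o_a})$.*

*(III) If $o_a=1$, then $R^a=O(\ln B)$.*

*The implied constants depend only on $\alpha$ and the means.*

For the UCB algorithms, the detailed bounds in [1, Theorem 9] allow an extra logarithmic factor in the remainder of (II) and in (III). We do not need it. We prove the following stronger statement, which has no case distinction.

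**Theorem 3.** *Let $\alpha>0$ and $\gamma\in(0,1)$. Define*

$$
\begin{aligned}
L_{a,j}&=\frac{\alpha^2w_j^2}{(1-\gamma)^2\Delta_j}, & p_a&=\frac{2\alpha^2w_1^2}{\sigma^2} &&\text{for the UCB algorithms},\\
L_{a,j}&=\alpha\Delta_j, & p_a&=\tfrac65\alpha\varrho^2 &&\text{for b-GREEDY}.
\end{aligned}
$$

*There is a constant $C$, depending only on $\alpha$, $\gamma$ and the means, such that for all $B\ge1$,*

$$
R^a\le\sum_{j\ge2}L_{a,j}\ln\tau_B+C\sum_{t=1}^{\tau_B}t^{-p_a}.
$$

Explicit forms of this bound are given in (6) and (7) below.

*Proof of Theorem 2 from Theorem 3.* For i-UCB, c-UCB and m-UCB, take $1-\gamma$ equal to $\frac12$, $\frac{\alpha}{\alpha+\sigma}$ and $\frac{\alpha}{\alpha+1}$ respectively. Then $L_{a,j}=\ell_{a,j}$ and $p_a>o_a$ for all four algorithms. If $o_a\ge1$, the series $\sum_t t^{-p_a}$ converges, which gives (I) and (III). If $o_a<1$, then $\sum_{t\le\tau_B}t^{-p_a}\le\tau_B^{1-o_a}/(1-o_a)$, which gives (II). ∎

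### 4.2. One Bound for All Estimation Errors

Let $d_j(n)$ be the larger of the absolute errors of the average reward and the average cost of the first $n$ pairs of arm $j$. Hoeffding's inequality [12] says that an average of $n$ i.i.d. variables in $[0,1]$ differs from its mean by at least $z\ge0$ with probability at most $2e^{-2nz^2}$. Hence

$$
\mathbb P(d_j(n)\ge z)\le4e^{-2nz^2}. \tag{3}
$$

**Lemma 4.** *For $\varepsilon\in(0,1)$, let $W=\sup_{j,n}n\,(d_j(n)-\varepsilon)_+^2$ and $M=2K/\varepsilon^2$. Then*

$$
d_j(n)\le\varepsilon+\sqrt{W/n}\qquad\text{for all } j \text{ and all } n\ge1, \tag{4}
$$

*and $\mathbb P(W\ge x)\le Me^{-2x}$ for all $x\ge0$. In particular $\mathbb EW\le M/2$.*

*Proof.* Inequality (4) restates the definition. If $W>x$, then $d_j(n)>\varepsilon+\sqrt{x/n}$ for some $j$ and $n$. By (3),

$$
\mathbb P(W>x)\le4K\sum_{n\ge1}e^{-2n\varepsilon^2-2x}=\frac{4Ke^{-2x}}{e^{2\varepsilon^2}-1}\le Me^{-2x}.
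$$

The bound extends to $\mathbb P(W\ge x)$ because its right side is continuous in $x$ and $M\ge1$. ∎

### 4.3. Analysis of the UCB Based Algorithms

The three indices enter the proof only through the next lemma, which is deterministic. Fix a round $t>K$, drop the subscript $t$, and write $d_j=d_j(n_{j,t})$.

**Lemma 5.** *Let $\varepsilon\ge0$ be such that $\theta=\rho-\sigma\varepsilon/\mu_1^c$ is positive.*

*(a) If $d_1\le\varepsilon+w_1E_1/\sigma$, then $D_1\ge\theta$.*

*(b) If $D_j\ge\theta$, then $\theta\mu_j^c-\mu_j^r\le\sigma d_j+w_jE_j$.*

*Proof.* For every $x\in[0,\rho]$,

$$
\big|(\bar r_j-x\bar c_j)-(\mu_j^r-x\mu_j^c)\big|\le\sigma d_j. \tag{5}
$$

(a) The hypothesis and (5) give $\bar r_1-x\bar c_1\ge(\theta-x)\mu_1^c-w_1E_1$.

- For c-UCB, take $x=\theta$ to get $\bar r_1+E_1\ge\theta\bar c_1$.
- For i-UCB, the claim is clear if $E_1\ge\theta$. Otherwise take $x=\theta-E_1$ to get $\bar r_1\ge(\theta-E_1)\bar c_1$.
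- For m-UCB, the hypothesis reads $d_1\le\varepsilon+E_1$. So the numerator of $D_1$ is at least $\mu_1^r-\varepsilon$ and its denominator is at most $\mu_1^c+\varepsilon$. Moreover $\mu_1^r-\varepsilon-\theta(\mu_1^c+\varepsilon)=(\rho-\theta)\varepsilon\ge0$.

(b) For c-UCB and m-UCB, $D_j\ge\theta$ implies $\theta\bar c_j-\bar r_j\le w_jE_j$, and we apply (5) with $x=\theta$. For i-UCB it implies $x\bar c_j-\bar r_j\le0$ for $x=(\theta-E_j)_+$. Apply (5) with this $x$ and use $\theta\le x+E_j$. ∎

*Proof of Theorem 3 for the UCB algorithms.* Write $p=p_a$ and $\Delta=\min_{j\ge2}\Delta_j$. We use Lemmas 4 and 5 with $\varepsilon=\gamma\Delta\mu_1^c/(3\sigma)$, so that $\theta=\rho-\gamma\Delta/3>0$.

**(S1) Bad rounds.** Call a round $t>K$ *bad* if $2W>p\ln(t-1)$, and *good* otherwise. By Lemma 4, round $t$ is bad with probability at most $M(t-1)^{-p}$.

**(S2) Good rounds.** In a good round, $\sqrt{W/n_{1,t}}\le w_1E_1/\sigma$. So (4) and Lemma 5(a) give $D_1\ge\theta$.

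Suppose that arm $j\ge2$ is pulled in a good round $t\le\tau_B$, and that $n_{j,t}\ge W/\varepsilon^2$. Then $D_j\ge\theta$, and $d_j\le2\varepsilon$ by (4). Lemma 5(b) gives

$$
w_jE_j\ \ge\ \Delta_j-\tfrac13\gamma\Delta\mu_j^c-\tfrac23\gamma\Delta\mu_1^c\ \ge\ (1-\gamma)\Delta_j ,
$$

and hence $n_{j,t}\le L_{a,j}\ln\tau_B/\Delta_j$. Different pulls of arm $j$ after its first have different positive values of $n_{j,t}$. So at most $W/\varepsilon^2+L_{a,j}\ln\tau_B/\Delta_j$ good rounds up to $\tau_B$ are spent on arm $j$.

**(S3) Summation.** Adding the initial, good and bad rounds in Lemma 1, we obtain

$$
R^a\le\sum_{j\ge2}L_{a,j}\ln\tau_B+\Big(1+\frac{M}{2\varepsilon^2}\Big)\sum_{j\ge2}\Delta_j+\rho M\sum_{t=1}^{\tau_B}t^{-p}+C_0. \tag{6}
$$

Since $\sum_{t\le\tau_B}t^{-p}\ge1$, this has the required form. ∎

### 4.4. Analysis of the Greedy Algorithm

*Proof of Theorem 3 for b-GREEDY.* Write $p=p_a$ and $t_0=\max\{K+1,\lceil\alpha K\rceil\}$. We use Lemma 4 with $\varepsilon=\varrho/8$. For $t>t_0$, let $N_{j,t}$ count the rounds $s\in[t_0,t)$ in which arm $j$ is pulled by exploration. It is a sum of independent Bernoulli variables with means $\alpha/s$, and it is independent of $W$.

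**(S1) Bad rounds.** Call a round $t>t_0$ *bad* if $W\ge\frac34\varrho^2N_{j,t}$ for some $j$, and *good* otherwise. Let $\lambda=\frac32\varrho^2<\frac38$. Then $\alpha(1-e^{-\lambda})\ge\alpha\lambda(1-\lambda/2)\ge p$. Conditioning on $N_{j,t}$ and applying Lemma 4, we get

$$
\mathbb P(t\text{ is bad})\le M\sum_{j=1}^K\mathbb E\,e^{-\lambda N_{j,t}}
=KM\prod_{s=t_0}^{t-1}\Big(1-\frac{\alpha(1-e^{-\lambda})}{s}\Big)\le KM\Big(\frac{t_0}{t}\Big)^{p}.
$$

The last step uses $1-u\le e^{-u}$ and $\sum_{s=t_0}^{t-1}1/s\ge\ln(t/t_0)$.

**(S2) Good rounds.** In a good round every arm has $n_{j,t}\ge N_{j,t}\ge1$, so (4) gives $d_j(n_{j,t})<(\frac18+\frac{\sqrt3}2)\varrho<\varrho$. By (2), arm 1 then has a strictly larger empirical ratio than every other arm. A suboptimal arm can therefore be pulled only by exploration.

**(S3) Summation.** Adding the first $t_0$ rounds, the later explorations and the bad rounds in Lemma 1, we obtain

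$$
R^a\le\rho t_0+\sum_{t_0<t\le\tau_B}\bigg(\frac\alpha t\sum_{j\ge2}\Delta_j+\rho KM\Big(\frac{t_0}{t}\Big)^{p}\bigg)+C_0. \tag{7}
$$

Since $\sum_{t_0<t\le\tau_B}1/t\le\ln\tau_B$, this has the required form. ∎

This completes the proofs of Theorems 3 and 2.

### 4.5. Discussions

**Thresholds and coefficients.** For the UCB algorithms we have $p_a\ge2o_a$, so Theorem 3 gives logarithmic regret on a larger range than Theorem 2. For example, m-UCB needs only $\alpha>1/\sqrt2$. The same value is critical for UCB without costs, whose regret can be polynomial below it [13]. Taking $\gamma$ small also brings the leading coefficients arbitrarily close to $\alpha^2w_j^2/\Delta_j$, which is less than $\ell_{a,j}$.

**Additive constants.** The additive terms in (6) and (7) differ from those in [1, Theorem 9], and we do not claim that they are smaller. In both analyses they involve $\alpha$. Appendix A shows that this dependence can be removed when $o_a\ge1$.

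## 5. Conclusions

The regret bounds for i-UCB, c-UCB, m-UCB and b-GREEDY all follow from the tail bound for $W$, together with a stopping identity and elementary comparisons of ratios. The argument of Section 4.3 uses the indices only through Lemma 5. It therefore applies unchanged to any other index that satisfies the two implications of that lemma.

## References

[1] Y. Xia, T. Qin, W. Ding, H. Li, X.-D. Zhang, N. Yu, T.-Y. Liu. Finite budget analysis of multi-armed bandit problems. *Neurocomputing*, 2017.

[2] P. Auer, N. Cesa-Bianchi, P. Fischer. Finite-time analysis of the multiarmed bandit problem. *Machine Learning* 47, 2002.

[3] T. Lattimore, C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

[4] L. Tran-Thanh, A. Chapman, A. Rogers, N. R. Jennings. Knapsack based optimal policies for budget-limited multi-armed bandits. AAAI, 2012.

[5] W. Ding, T. Qin, X.-D. Zhang, T.-Y. Liu. Multi-armed bandit with budget constraint and variable costs. AAAI, 2013.

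[6] Y. Xia, H. Li, T. Qin, N. Yu, T.-Y. Liu. Thompson sampling for budgeted multi-armed bandits. IJCAI, 2015. arXiv:1505.00146.

[7] Q. Han, K. Khamaru, C.-H. Zhang. UCB algorithms for multi-armed bandits: precise regret and adaptive inference. arXiv:2412.06126.

[8] W. Dinkelbach. On nonlinear fractional programming. *Management Science* 13, 1967.

[9] S. Cayci, A. Eryilmaz, R. Srikant. Budget-constrained bandits over general cost and reward distributions. AISTATS, 2020.

[10] M. Heyden, V. Arzamasov, E. Fouché, K. Böhm. Budgeted multi-armed bandits with asymmetric confidence intervals. arXiv:2306.07071.

[11] E. Y. Xu, P. Xu. A new regret-analysis framework for budgeted multi-armed bandits. *Journal of Artificial Intelligence Research*, 2025.

[12] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* 58, 1963.

[13] A. Salomon, J.-Y. Audibert, I. El Alaoui. Regret lower bounds and extended upper confidence bounds policies in stochastic multi-armed bandit problem. arXiv:1112.3827.

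## Appendix A. Constants That Depend Only on the Means

This supplement is not needed when $\alpha$ is fixed.

**Proposition 6.** *There is a constant $C'$, depending only on the means, such that $R^a\le\sum_{j\ge2}\ell_{a,j}\ln\tau_B+C'$ whenever $o_a\ge1$.*

*Proof for the UCB algorithms.* Here $p=p_a\ge2$. If $p\le3$, then $\alpha$ is bounded above in terms of the means. The value of $\gamma$ chosen in Section 4.1 is then bounded away from zero, and (6) gives the claim.

If $p>3$, use Lemma 5 with $\varepsilon=0$ and $\theta=\rho$. By (3) and a union bound over $n<t$, the hypothesis of (a) fails in round $t$ with probability at most $4(t-1)^{1-p}$. These probabilities sum to less than 4 over $t>K$. Also by (3), for each $j$ the expected number of $n\le\tau_B$ with $d_j(n)>\sqrt{\ln\tau_B/n}$ is at most $4/\tau_B\le2$. By (b), every other non-initial pull of arm $j\ge2$ up to round $\tau_B$ satisfies $\Delta_j\le(\sigma+\alpha w_j)\sqrt{\ln\tau_B/n_{j,t}}$. Hence

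$$
R^a\le\sum_{j\ge2}\frac{(\sigma+\alpha w_j)^2}{\Delta_j}\ln\tau_B+3\sum_{j\ge2}\Delta_j+4\rho+C_0 .
$$

The coefficient of arm $j$ equals $\ell_{a,j}$ for c-UCB and m-UCB. For i-UCB it is at most $\ell_{a,j}$, because $o_a\ge1$ implies $\sigma\le\alpha\mu_j^c$.

*Proof for b-GREEDY.* Here $\alpha\ge10$, $t_0=\lceil\alpha K\rceil$ and $p=p_a\ge6/5$. If $\tau_B<t_0$, all non-initial rounds up to $\tau_B$ are explorations. Each arm is then pulled at most $1+\tau_B/K\le2+\alpha\ln\tau_B$ times in expectation, and Lemma 1 gives the claim.

If $\tau_B\ge t_0$, use $\sum_{t_0<t\le\tau_B}1/t\le\ln(\tau_B/t_0)$ and $\sum_{t>t_0}(t_0/t)^p\le5t_0$ in (7). This gives

$$
R^a-\sum_{j\ge2}\ell_{a,j}\ln\tau_B\ \le\ C_0+\rho(1+5KM)\,t_0-\alpha\ln t_0\sum_{j\ge2}\Delta_j .
$$

The constant $M=128K/\varrho^2$ depends only on the means. The positive terms thus grow at most linearly in $\alpha$, while the subtracted term has order $\alpha\ln\alpha$. So the right side is bounded above over all $\alpha\ge10$. ∎
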